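# Entropy minimization under moment constraints via a lexicographic multiplier

Claude

*Autonomous unpublished manuscript*

***Abstract*— A short, self-contained proof is given of the theorem of Csiszár and Matúš on generalized minimizers of entropy functionals. The measure is σ-finite, the integrand is strictly convex and differentiable, and finitely many moments are prescribed, the total mass among them. Provided only that the infimum is finite, a dual problem restricted to a face of the convex core attains the primal value, and each of its solutions yields the generalized minimizer. The proof minimizes a vector-valued Lagrangian pointwise in the lexicographic order. It needs neither a description of the domain of the value function nor the structure theory of convex cores.**

## I. Introduction

Consider a σ-finite measure space $(X,\mathcal X,\mu)$ and a measurable map $\varphi=(\varphi_0,\dots,\varphi_d)\colon X\to\mathbb R^{1+d}$ with $\varphi_0\equiv1$. For $a=(a_0,\dots,a_d)$, write $\mathcal L_a$ for the family of measurable $g\geqslant0$ such that $\varphi g$ is integrable and $\int_X\varphi g\,d\mu=a$. Functions that agree a.e. are identified.

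Fix a strictly convex, differentiable function $\gamma$ on $(0,+\infty)$. The symbols $\gamma(0)$, $\gamma'(0)$, $\gamma'(+\infty)$ stand for limits, possibly infinite, and $\gamma^*(r)=\sup_{t>0}[rt-\gamma(t)]$. The *entropy functional* and its *value function* are

$$J(g)=\int_X\gamma(g)\,d\mu,\qquad H(a)=\inf_{g\in\mathcal L_a}J(g),$$

where $J(g)=+\infty$ if the integral does not exist. Both are convex.

A finite infimum $H(a)$ need not be attained. However, by [2] there is a unique function $g_a$, the *generalized minimizer*, with

$$J(g)\geqslant H(a)+B(g,g_a),\qquad g\in\mathcal L_a, \tag{1}$$

where $B$ is the Bregman distance. Csiszár and Matúš [4, Theorem 2] determined $g_a$ whenever $H(a)$ is finite, with no constraint qualification. They did so by solving a dual problem in which the integration is restricted to a set $\hat F(a)$, obtained from a face of the convex core. This is the theorem proved here. The existence and uniqueness of $g_a$ are obtained along the way.

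The argument in [4] shows that, after restriction to $\hat F(a)$, the point $a$ is relatively interior to the domain of the value function, and then applies duality under that qualification. It requires

- the theory of convex cores [3], in particular that every point of a core is a mean, and that every face is the core of a restricted measure;
- a description of the domain of $H$, by cases according to $\mu(X)$ and $\gamma(0)$;
- an integral representation of the conjugate $H^*$;
- an analysis of the dual solutions in the qualified case.

Several of these proofs are omitted in [4]. The closest complete treatment is [5, Section 7], which covers more general integrands and follows the same plan, with conic cores and directional derivatives of the dual objective.

The present proof makes no reduction to the qualified case. Lexicographic separation provides a multiplier at every point where $H$ is finite. A feasible function is then compared with pointwise minimizers of the resulting Lagrangian. This one comparison both locates the support and proves dual attainment. Finally, $g_a$ is obtained as the lower limit of a minimizing sequence.

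Section II fixes the definitions and proves the elementary facts needed. The comparison is made in Section III, and the theorem is stated and proved in Section IV.

*Remark 1.* Lexicographic separation goes back to Hammer [8] and Klee [9], see also [10], and the multiplier it yields is a form of facial reduction [1]. Related objects describe limits of exponential families: Geyer's generalized affine functions, see [7], and the astral points of [6]. Improving a function pointwise on sets of finite measure is Rockafellar's device for interchanging infimum and integral [11]. The lemmas of Section II are known in substance; in particular, Lemmas 1 and 5 correspond to Lemmas 3 and 7 of [4]. What is offered as new is the use of Rockafellar's device in the lexicographic order, Lemma 7 below, and the short route to the theorem that it opens.

## II. Preliminaries

Besides basic integration theory, three facts from [12] are used. The last two serve only to define the objects in the theorem.

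- A convex subset of $\mathbb R^n$, $n\geqslant1$, that misses the origin lies in a halfspace $\{\ell\geqslant0\}$, with $\ell\neq0$ linear (Theorem 11.3).
- Each point of a convex set lies in the relative interior of exactly one face (Theorem 18.2).
- The function $\gamma^*$ is differentiable on $(-\infty,\gamma'(+\infty))$ (Theorem 26.3). Its derivative is denoted by $u$.

**2.1.** For $t,s\geqslant0$ put

$$\Delta(t,s)=\gamma(t)-\gamma(s)-\gamma'(s)(t-s),$$

except when $s=0$ and $\gamma'(0)=-\infty$. In that case $\Delta(0,0)=0$, and $\Delta(t,0)=+\infty$ for $t>0$. The function $\Delta$ is nonnegative, vanishes exactly for $t=s$, and is lower semicontinuous in $t$. The *Bregman distance* is $B(g,h)=\int_X\Delta(g,h)\,d\mu$.

The gap in Fenchel's inequality is written as

$$\delta(t,r)=\gamma(t)+\gamma^*(r)-rt\in[0,+\infty],\qquad t\geqslant0,\ r\in\mathbb R .$$

It is continuous in $t$ as a map into $[0,+\infty]$. Below, $|r|_+=\max\{r,0\}$.

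**Lemma 1.** *If $\delta(s,r)=0$ for some $0\leqslant s<+\infty$, then $r<\gamma'(+\infty)$, $s=u(r)$, and*

$$\delta(t,r)=\Delta(t,s)+t\,|\gamma'(0)-r|_+,\qquad t\geqslant0 .$$

*Proof.* The point $s$ minimizes $\gamma(t)-rt$ over $t\geqslant0$. So either $s>0$ and $r=\gamma'(s)>\gamma'(0)$, or $s=0$ and $r\leqslant\gamma'(0)$. In both cases $r\leqslant\gamma'(s)<\gamma'(+\infty)$. Since $\delta(s,\cdot)$ is minimal at $r$, differentiation gives $u(r)=s$. Finally,

$$\delta(t,r)=\delta(t,r)-\delta(s,r)=\Delta(t,s)+(\gamma'(s)-r)(t-s),$$

and in both cases the last term equals $t\,|\gamma'(0)-r|_+$. □

**2.2.** Write $y\succ0$ if $y\in\mathbb R^n$ is nonzero and its first nonzero coordinate is positive. Write $y\succeq z$ if $y=z$ or $y-z\succ0$. This *lexicographic order* is total. It is preserved by addition, by multiplication with nonnegative numbers, and by deletion of final coordinates. The space $\mathbb R^0=\{0\}$ is allowed.

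**Lemma 2.** *If $K\subseteq\mathbb R^n$ is convex and $0\notin K$, there is a linear map $\Lambda\colon\mathbb R^n\to\mathbb R^n$ with $\Lambda z\succ0$ for all $z\in K$.*

*Proof.* For $n=0$ the set is empty. For $n\geqslant1$ take a linear $\ell\ne0$ that is nonnegative on $K$. Induction provides a map $\Lambda'$ on $\ker\ell$ for the set $K\cap\ker\ell$. Extend it linearly to $\mathbb R^n$ and let $\Lambda=(\ell,\Lambda')$. □

**Lemma 3.** *If $\psi\colon X\to\mathbb R^n$ is integrable, $\psi\succeq0$ a.e. and $\int_X\psi\,d\mu\preceq0$, then $\psi=0$ a.e.*

*Proof.* The first coordinate is nonnegative with nonpositive integral, so it vanishes a.e. Delete it and repeat. □

**2.3.** The *convex core* $cc_\varphi(\mu)$ is the intersection of all convex Borel sets $C\subseteq\mathbb R^{1+d}$ such that $\varphi\in C$ a.e. A *face* of it is a convex subset $F$ with this property: if a convex combination with positive weights of two points of the core is in $F$, then so are both points.

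For $g\geqslant 0$ with $\varphi g$ integrable and $\int_X g\,d\mu>0$, let $m(g)=\int_X\varphi g\,d\mu\big/\int_X g\,d\mu$.

**Lemma 4.** *If $C$ is convex and $\varphi\in C$ a.e. on $\{g>0\}$, then $m(g)\in C$. In particular, $m(g)\in cc_\varphi(\mu)$.*

*Proof.* Otherwise take $\Lambda$ from Lemma 2 for $K=C-m(g)$. The function $g\,\Lambda(\varphi-m(g))$ has integral zero and is $\succ0$ a.e. on $\{g>0\}$, contrary to Lemma 3. □

Suppose $\mathcal L_a\neq\emptyset$. If $a\ne0$ then $a_0>0$, and $a/a_0\in cc_\varphi(\mu)$ by Lemma 4. Let $F(a)$ be the face that has $a/a_0$ in its relative interior, and let $F(0)=\emptyset$. Put

$$\hat F(a)=\varphi^{-1}\big(cl(F(a))\big).$$

**Lemma 5.** *Every $g\in\mathcal L_a$ vanishes a.e. outside $\hat F(a)$.*

*Proof.* If $a=0$ then $g=0$ a.e. Let $a\neq0$, let $U$ be an open ball disjoint from $F(a)$, and put $A=\varphi^{-1}(U)$. Suppose $\int_Ag\,d\mu>0$. By Lemma 4, the point $q=m(g\mathbf 1_A)$ lies in $U$ and in the core. The point $a/a_0\in F(a)$ either equals $q$ or is a convex combination with positive weights of $q$ and $m(g\mathbf 1_{X\setminus A})$, which is also in the core. Hence $q\in F(a)$, a contradiction. So $g=0$ a.e. on $A$. Countably many such balls cover the complement of $cl(F(a))$. □

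## III. The lexicographic Lagrangian

Throughout this section $H(a)$ is finite.

**Lemma 6.** *There are a linear map $T\colon\mathbb R^{1+d}\to\mathbb R^k$, $k\geqslant0$, and a vector $\theta\in\mathbb R^{1+d}$ such that*

$$\big(\,T(b-a),\ J(h)-H(a)-\langle\theta,b-a\rangle\,\big)\succeq0 \tag{2}$$

*for all $b\in\mathbb R^{1+d}$ and all $h\in\mathcal L_b$ with $J(h)$ finite.*

*Proof.* The set

$$K=\{(b-a,\,s-H(a))\colon b\in\mathbb R^{1+d},\ s\in\mathbb R,\ s>H(b)\}$$

is convex, misses the origin, and contains $e=(0,1)$. Take $\Lambda$ from Lemma 2, and let its first $k$ coordinates vanish at $e$ while the next one does not. That coordinate is positive at $e$, and may be rescaled to equal $1$ there. The first $k+1$ coordinates of $\Lambda(z,s)$ then have the form $(Tz,\ s-\langle\theta,z\rangle)$, and this vector is $\succeq0$ on $K$. Evaluate it at $(b-a,\ J(h)+\varepsilon-H(a))$ and let $\varepsilon\downarrow0$. The order persists in the limit because only the last coordinate varies. □

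*Example 1.* As in [4, Example 2], let $\mu$ be Lebesgue measure on the horizontal axis of $\mathbb R^2$ plus a unit mass at $(0,1)$. Let $\varphi(x)=(1,x_1,x_2)$, $\gamma(t)=t\ln t$ and $a=(1,0,1)$. Here $H(a)=0$, but $H$ takes the value $-\infty$ elsewhere and so has no subgradient at $a$. Still, (2) holds with $Tb=b_0-b_2$ and $\theta=(1,0,0)$. Indeed, $T(b-a)$ is the integral of $h$ over the axis, and when it vanishes (2) reads $b_0\ln b_0\geqslant b_0-1$.

The next lemma turns (2) into pointwise information.

**Lemma 7.** *Let $T,\theta$ satisfy (2), and let $g\in\mathcal L_a$ have $J(g)$ finite. Then $T\varphi\succeq0$ a.e., $Ta=0$, and*

$$\int_{\{T\varphi=0\}}\delta\big(g,\langle\theta,\varphi\rangle\big)\,d\mu\leqslant J(g)-H(a). \tag{3}$$

*Proof.* After a change on a null set, $g$ and $\gamma(g)$ are finite everywhere. Put $r=\langle\theta,\varphi\rangle$ and consider the Lagrangian

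$$L(x,t)=\big(\,t\,T\varphi(x),\ \gamma(t)-t\,r(x)\,\big).$$

Choose sets $X_n\uparrow X$ of finite measure, with $\varphi$ bounded on each, and enumerate the positive rationals as $t_1,t_2,\dots$. For $x\in X_n$, let $h_n(x)$ be the first entry of the list $g(x),t_1,\dots,t_n$ at which $L(x,\cdot)$ is lexicographically least. Outside $X_n$ let $h_n=g$.

The function $h_n$ is measurable. It differs from $g$ only within $X_n$, and takes finitely many positive values where it does. Hence $\varphi h_n$ and $\gamma(h_n)$ are integrable.

By construction $L(\cdot,g)-L(\cdot,h_n)\succeq0$, while (2) with $h=h_n$ says that

$$\int_X\big[L(\cdot,g)-L(\cdot,h_n)\big]\,d\mu\ \preceq\ \big(0,\ J(g)-H(a)\big).$$

Lemma 3, applied to the first $k$ coordinates, gives $(g-h_n)T\varphi=0$ a.e. Consequently, the last coordinate $\lambda_n$ of the integrand satisfies

$$\lambda_n\geqslant0\ \text{ a.e.},\qquad\int_X\lambda_n\,d\mu\leqslant J(g)-H(a). \tag{4}$$

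For $i\leqslant n$, the choice of $h_n$ gives $g\,T\varphi=h_nT\varphi\preceq t_i\,T\varphi$ a.e. on $X_n$. Thus, for almost every $x$,

$$(t-g(x))\,T\varphi(x)\succeq0\qquad\text{for all rational }t>0 .$$

Taking $t>g(x)$ shows that $T\varphi(x)\succeq0$. If $g(x)>0$, taking also $t<g(x)$ shows that $T\varphi(x)=0$. Therefore $Ta=\int_X g\,T\varphi\,d\mu=0$.

Where $T\varphi=0$, only the last coordinate of $L$ matters, so

$$\lambda_n=\mathbf 1_{X_n}\,\big|\gamma(g)-rg+\max_{i\leqslant n}[\,rt_i-\gamma(t_i)]\,\big|_+ .$$

As $\gamma$ is continuous, this increases to $\delta(g,r)$. Now (3) follows from (4) by monotone convergence. □

## IV. Dual attainment and the generalized minimizer

Let $\nu$ be the restriction of $\mu$ to $\hat F(a)$, let $H_\nu$ be the value function formed with $\nu$ in place of $\mu$, and let $H_\nu^*(\vartheta)=\sup_b[\langle\vartheta,b\rangle-H_\nu(b)]$. In the notation of [4], the family $\mathcal F_\gamma^{F(a)}$ consists of the functions

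$$f_{F(a),\vartheta}=u(\langle\vartheta,\varphi\rangle)\ \text{ on }\hat F(a),\qquad f_{F(a),\vartheta}=0\ \text{ elsewhere},$$

for those $\vartheta$ with $H^*_\nu(\vartheta)<+\infty$ and $\langle\vartheta,\varphi\rangle<\gamma'(+\infty)$, $\nu$-a.e. Put $C_a=\gamma(0)\,\mu(X\setminus\hat F(a))$, with $0\cdot\infty=0$.

**Theorem** (Csiszár and Matúš [4, Theorem 2]). *Let $\mu,\varphi,\gamma$ be as in Section I, and let $H(a)$ be finite. Then*

$$H(a)=C_a+\max_{\vartheta\in\mathbb R^{1+d}}\Big[\langle\vartheta,a\rangle-\int_{\hat F(a)}\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu\Big]. \tag{5}$$

*If $\vartheta$ is any maximizer, then $f_{F(a),\vartheta}$ is in $\mathcal F^{F(a)}_\gamma$ and is the unique function $g_a$ satisfying (1). Moreover, for all $g\in\mathcal L_a$,*

$$J(g)=H(a)+B(g,g_a)+\int_X g\,\big|\gamma'(0)-\langle\vartheta,\varphi\rangle\big|_+\,d\mu. \tag{6}$$

*Proof.* Write $E=\hat F(a)$ and take $T,\theta$ from Lemma 6. Since $H(a)$ is finite, $J$ is finite at some element of $\mathcal L_a$, so Lemma 7 applies.

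*Dual attainment.* First, $T\varphi=0$ on $E$. This is vacuous for $a=0$, so let $a\neq0$. The convex Borel set $\{z\colon Tz\succeq0\}$ contains $\varphi$ a.e., hence it contains the core and $F(a)$. If $z\in F(a)$ then $(1+\varepsilon)a/a_0-\varepsilon z\in F(a)$ for small $\varepsilon>0$. As $Ta=0$, both $Tz\succeq0$ and $-\varepsilon Tz\succeq0$. So $T$ vanishes on $F(a)$, and on its closure.

Let $g\in\mathcal L_a$ have $J(g)$ finite. By Lemma 5, $g=0$ a.e. outside $E$, so $C_a=\int_{X\setminus E}\gamma(g)\,d\mu$ is finite. Integrating the definition of $\delta$ over $E$ gives, for every $\vartheta$,

$$C_a+\langle\vartheta,a\rangle-\int_E\gamma^*(\langle\vartheta,\varphi\rangle)\,d\mu=J(g)-\int_E\delta(g,\langle\vartheta,\varphi\rangle)\,d\mu, \tag{7}$$

where both sides may be $-\infty$. The left side does not depend on $g$ and is at most $J(g)$, so it is at most $H(a)$. For $\vartheta=\theta$ the right side is at least $H(a)$, by (3) and $E\subseteq\{T\varphi=0\}$. This proves (5).

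*The minimizer.* Let $\vartheta$ be any maximizer and $r=\langle\vartheta,\varphi\rangle$. Then $\gamma^*(r)$ is integrable on $E$. Fenchel's inequality $rh-\gamma(h)\leqslant\gamma^*(r)$ for $h\geqslant0$ gives $H_\nu^*(\vartheta)\leqslant\int_E\gamma^*(r)\,d\mu<+\infty$. Integrating $\gamma(g)=\delta(g,r)+rg-\gamma^*(r)$ over $E$ and using Lemma 5 gives

$$J(g)=H(a)+\int_E\delta(g,r)\,d\mu \tag{8}$$

for every $g\in\mathcal L_a$, whether or not $J(g)$ is finite.

Choose $g_n\in\mathcal L_a$ with $J(g_n)\leqslant H(a)+2^{-n}$, and put $f=\liminf_n g_n$. Then $f=0$ a.e. outside $E$. By Fatou's lemma $\int_X f\,d\mu\leqslant a_0$, so $f$ is finite a.e. By (8), $\sum_n\delta(g_n,r)$ is integrable on $E$, so $\delta(g_n,r)\to0$ a.e. there. Since $f(x)$ is a limit point of $g_n(x)$, it follows that

$$\delta(f,r)=0\quad\text{a.e. on }E .$$

By Lemma 1, $r<\gamma'(+\infty)$ and $f=u(r)$ a.e. on $E$. Thus $f=f_{F(a),\vartheta}\in\mathcal F_\gamma^{F(a)}$. The same lemma turns (8) into (6) with $f$ in place of $g_a$; the integrals extend from $E$ to $X$ because $g=f=0$ a.e. outside $E$. In particular, $f$ satisfies (1).

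Finally, if a function $h$ satisfies (1) in the role of $g_a$, then $B(g_n,h)\leqslant2^{-n}$. Hence $\Delta(g_n,h)\to0$ a.e., and lower semicontinuity gives $\Delta(f,h)=0$ a.e. So $h=f$ a.e. □

*Remark 2.* The proof does not distinguish between finite and infinite $\mu$, or between finite and infinite $\gamma(0)$, and it allows $H$ to equal $-\infty$ at other points. Nothing about the convex core is assumed beyond its definition. The other theorems of [4], and the nondifferentiable or $x$-dependent integrands of [5], are not treated here.
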